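\documentclass{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Sat}{\mathrm{Sat}}

\begin{document}

\title{A Short Proof of the Scaling Window Bounds for Model RB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the bounds of Zhao,
Xu and Zheng on the scaling window of model RB. Suppose that the
constraints have arity $k\ge2$ and tightness $p$ with $kp>-\ln(1-p)$,
and that the domains have size $n^{\alpha}$ with $\alpha>1/k$. Then,
for fixed $\delta$, the probability of satisfiability falls from
$1-\delta$ to $\delta$ within an interval of densities
$$\Bigl(r_{cr}-\Theta\Bigl(\frac1{n^{1-\varepsilon}\ln n}\Bigr),\
r_{cr}+\Theta\Bigl(\frac1{n\ln n}\Bigr)\Bigr),$$
where $r_{cr}$ is the threshold and
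$\varepsilon=\max\{0,\alpha+1-r_{cr}kp\}<1$. The exponent is the
original one, and the condition on $p$ is weaker than the original
$k\ge1/(1-p)$. The proof bounds the logarithm of the correlation
between two assignments by a single power of their overlap. The same
estimate gives the corresponding result for the parameter $p$.
\end{abstract}
\maketitle

\section{Introduction}

An instance of the constraint satisfaction problem (CSP) has $n$
variables with finite domains, together with a list of constraints.
Each constraint names a few variables, its \emph{scope}, and declares
some tuples of values on them illegal. An assignment that avoids all
illegal tuples is a \emph{solution}, and an instance with a solution
is \emph{satisfiable}. For a random instance we write $\Pr(\Sat)$ for
the probability of this event.

In many random models $\Pr(\Sat)$ drops abruptly as the density of
constraints grows. The best known example is random $k$-SAT, whose
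threshold for $k=2$ lies at one clause per variable \cite{CR,Go}. Once
a threshold is known, one can ask how wide the transition is for
finite $n$. The range of densities over which $\Pr(\Sat)$ falls from
$1-\delta$ to $\delta$ is called the \emph{scaling window}. For random
$2$-SAT its width is $\Theta(n^{-1/3})$ \cite{BBCKW}.

Model RB is a random CSP with growing domains. Xu and Li \cite{XL}
introduced it and found its thresholds by the second moment method.
Zhao, Xu and Zheng \cite{ZXZ} then showed that its window extends at
most $O(1/(n^{1-\varepsilon}\ln n))$ below the threshold and
$O(1/(n\ln n))$ above it, where $\varepsilon=\max\{c,0\}$ for an
explicit constant $c<1$. (See also \cite{ZZ}; our comparisons refer to
the text of \cite{ZXZ}.) The work lies in estimating a sum over the
\emph{overlap} $s$, the fraction of variables on which two assignments
agree. For small $s$, the proof in \cite{ZXZ} quotes \cite{XL}, where
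three cases of domain growth are analyzed. Intermediate overlaps are
discarded on the basis of a leading-order exponent. Overlaps near $1$
are handled by asymptotic expansions, with separate arguments for
$c<0$ and $c\ge0$.

The same sum appears in later work. Liu, Xu and Zhou \cite{LXZ}
estimate it in ten lemmas, using Stirling's formula and the logarithmic
derivative of the Gamma function. They obtain the thresholds under
weaker hypotheses, but do not treat the window. Xu and Zhou
\cite[Lemma 2.2]{XZ} outline the calculation inside the window for
large domains and $c<0$, and refer to the earlier papers for the
negligible terms. Similar sums arise for random $k$-SAT with growing
$k$ \cite{FW,LZ}.

Our contribution is a simpler proof of the theorems of \cite{ZXZ}, with
the same exponent $\varepsilon$. It rests on the inequality
\begin{equation}\label{eq:key}
1+\frac{p}{1-p}\,s^{k}\le(1-p)^{-s^{a}}\quad(0\le s\le1),
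\qquad a=\frac{kp}{-\ln(1-p)},
\end{equation}
where $k$ is the arity and $p$ the fraction of illegal tuples. Small
overlaps contribute at most $1+o(1)$ to the normalized second moment
for an elementary reason, and \eqref{eq:key} bounds all the remaining
terms by a geometric series and a binomial expansion. We need no
Stirling formula, no asymptotic expansion of the summands, no case
distinction on the parameters and no estimate from another paper. The
bound is uniform in the number and the tightness of the constraints, so
one lemma serves for both control parameters.

The use of the first two moments, the formula for the second moment and
the cutoff for small overlaps come from \cite{XL}. That overlaps near
$1$ account for the exponent $\varepsilon$ is the observation of
\cite{ZXZ}. The weaker form of \eqref{eq:key} with $s$ in place of
$s^{a}$ is implicit in \cite{XL}, and is proved for $a\ge1$ in
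\cite[Lemma 4.8]{LXZ}. Our hypothesis $a>1$ is the strict form of the
condition found there. We have not seen the exponent $a$ used as in
\eqref{eq:key} before.

Section 2 recalls the model and Section 3 states the results. They are
proved in Section 4, and Section 5 concludes.

\section{Model RB}

The parameters are an integer $k\ge2$ and real numbers $\alpha>0$,
$r>0$ and $0<p<1$. There are $n$ variables, each with a domain of size
$d=n^{\alpha}$. An instance consists of $m=rn\ln n$ independent
constraints, each generated in two steps.
\begin{enumerate}
\item \emph{Its scope is a uniformly random set of $k$ variables.}
\item \emph{Its illegal tuples form a uniformly random set of
$q=pd^{k}$ out of the $d^{k}$ tuples of values on that scope.}
\end{enumerate}
As in \cite{XL,ZXZ}, we treat $d$, $m$ and $q$ as integers (see Remark
\ref{rem:round}). Put
$$r_{cr}=-\frac{\alpha}{\ln(1-p)},\qquad p_{cr}=1-e^{-\alpha/r}.$$
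The next two theorems identify these values as the thresholds. We
recall them for comparison and do not use them.

\begin{theorem}[\cite{XL}]\label{thm:XLr}
Fix $k\ge2$, $\alpha>1/k$ and $0<p<1$ with $k\ge1/(1-p)$. As
$n\to\infty$, $\Pr(\Sat)$ tends to $1$ for fixed $r<r_{cr}$ and to $0$
for fixed $r>r_{cr}$.
\end{theorem}

\begin{theorem}[\cite{XL}]\label{thm:XLp}
Fix $k\ge2$, $\alpha>1/k$ and $r>0$ with $ke^{-\alpha/r}\ge1$. As
$n\to\infty$, $\Pr(\Sat)$ tends to $1$ for fixed $p<p_{cr}$ and to $0$
for fixed $p>p_{cr}$.
\end{theorem}

\section{Main results}

In the following theorems, $C_{-}$ and $C_{+}$ depend only on $\delta$
and the fixed parameters. Explicit values are given in the proofs.

\begin{theorem}\label{thm:r}
Fix $k\ge2$, $\alpha>1/k$ and $0<p<1$ with $kp>-\ln(1-p)$, and let
$\varepsilon=\max\{0,\alpha+1-r_{cr}kp\}$. Then $\varepsilon<1$, and
for every $0<\delta<1$ there are constants $C_{-},C_{+}>0$ such that,
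for all sufficiently large $n$,
\begin{align*}
\Pr(\Sat)&>1-\delta&&\text{if }\ r<r_{-}(n,\delta):=
r_{cr}-\frac{C_{-}}{n^{1-\varepsilon}\ln n},\\
\Pr(\Sat)&<\delta&&\text{if }\ r>r_{+}(n,\delta):=
r_{cr}+\frac{C_{+}}{n\ln n}.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:p}
Fix $k\ge2$, $\alpha>1/k$ and $r>0$ with $kp_{cr}>-\ln(1-p_{cr})$, and
let $\varepsilon=\max\{0,\alpha+1-rkp_{cr}\}$. Then $\varepsilon<1$,
and for every $0<\delta<1$ there are constants $C_{-},C_{+}>0$ such
that, for all sufficiently large $n$,
\begin{align*}
\Pr(\Sat)&>1-\delta&&\text{if }\ p<p_{-}(n,\delta):=
p_{cr}-\frac{C_{-}}{n^{1-\varepsilon}\ln n},\\
\Pr(\Sat)&<\delta&&\text{if }\ p>p_{+}(n,\delta):=
p_{cr}+\frac{C_{+}}{n\ln n}.
\end{align*}
\end{theorem}

\begin{remark}
The standing hypotheses of \cite{ZXZ} are those of Theorems
\ref{thm:XLr} and \ref{thm:XLp}. They imply ours: $k\ge1/(1-p)$ gives
$$-\ln(1-p)=\ln\Bigl(1+\frac{p}{1-p}\Bigr)<\frac{p}{1-p}\le kp,$$
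and $ke^{-\alpha/r}\ge1$ says that $k\ge1/(1-p_{cr})$. So the results
above contain Theorems 3.1 and 3.2 of \cite{ZXZ}, with the value of
$\varepsilon$ obtained in their proofs. Here, as there, what is proved
is that the transition takes place inside $(r_{-},r_{+})$ or
$(p_{-},p_{+})$. We do not assert that these intervals are the smallest
possible.
\end{remark}

\section{Proof of the results}

Fix $k\ge2$, $\alpha>1/k$ and $0<p_{0}<1$ with $kp_{0}>-\ln(1-p_{0})$.
We shall take $p_{0}=p$ for Theorem \ref{thm:r} and $p_{0}=p_{cr}$ for
Theorem \ref{thm:p}. Set
$$a=\frac{kp_{0}}{-\ln(1-p_{0})}>1,\qquad b=a-1>0,\qquad
c=1-\alpha b<1.$$
Let $N$ be the number of solutions. An assignment satisfies each
constraint with probability $1-p$, so
$$\mu:=E(N)=d^{n}(1-p)^{m}.$$
The proof uses two lemmas.

\begin{lemma}\label{lem:power}
For $0<p\le p_{0}$ and $0\le s\le1$,
$$1+\frac{p}{1-p}\,s^{k}\le(1-p)^{-s^{a}}.$$
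\end{lemma}

\begin{proof}
The function $g(y)=(1+y)\ln(1+y)$ is convex and $g(0)=0$, so $y/g(y)$
decreases for $y>0$. Its value at $y_{0}=p_{0}/(1-p_{0})$ is $a/k$.
Hence $y^{-a/k}\ln(1+y)$, whose logarithmic derivative is
$\frac1y\bigl(\frac{y}{g(y)}-\frac ak\bigr)$, increases on $(0,y_{0}]$.
Comparing its values at $ys^{k}$ and $y$ gives
$\ln(1+ys^{k})\le s^{a}\ln(1+y)$ for $0<y\le y_{0}$, the case $s=0$
being trivial. Take $y=p/(1-p)$.
\end{proof}

\begin{lemma}\label{lem:second}
As $n\to\infty$, uniformly over all $m$ and all $p\le p_{0}$ for which
$\mu\ge1$,
$$\frac{E(N^{2})}{\mu^{2}}\le1+o(1)+
\frac{\exp(e^{2a}n^{c})}{\sqrt{\mu}}.$$
\end{lemma}

\begin{proof}
Take two assignments that agree on exactly $S=sn$ variables. They agree
on the whole scope of a random constraint with probability
$\rho=\binom Sk/\binom nk\le s^{k}$, and then both satisfy it with
probability $1-p$. Otherwise they give two distinct tuples, which are
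both legal with probability
$(1-p)\bigl(1-\frac{q}{d^{k}-1}\bigr)\le(1-p)^{2}$. Write
$(1-p)^{2m}R_{S}$ for the probability that both assignments are
solutions. Since the constraints are independent,
\begin{equation}\label{eq:R}
R_{S}\le\Bigl(\frac{\rho}{1-p}+1-\rho\Bigr)^{m}
\le\Bigl(1+\frac{p}{1-p}\,s^{k}\Bigr)^{m}.
\end{equation}
Summing over the $d^{2n}$ ordered pairs of assignments, we get
$$\frac{E(N^{2})}{\mu^{2}}=\sum_{S=0}^{n}B_{S}R_{S},\qquad
B_{S}=\binom nS d^{-S}\Bigl(1-\frac1d\Bigr)^{n-S}.$$
As $(1-p)^{-m}=d^{n}/\mu$, Lemma \ref{lem:power} gives
$R_{S}\le(d^{n}/\mu)^{s^{a}}$. Since $ns^{a}=Ss^{b}$, it follows that
\begin{equation}\label{eq:term}
B_{S}R_{S}\le\mu^{-s^{a}}\binom nS d^{-S(1-s^{b})}.
\end{equation}
Fix $\beta$ with $1/k<\beta<\min\{\alpha,1\}$, and cut the range of $s$
at
$$u=n^{-\beta}\to0\qquad\text{and}\qquad
v=\Bigl(1-\frac{2}{\ln d}\Bigr)^{1/b}\to1.$$

\medskip
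(i) $s\le u$. From $\mu\ge1$ we have $mp\le-m\ln(1-p)\le n\ln d$, so
\eqref{eq:R} gives
$$R_{S}\le\exp\Bigl(\frac{n^{1-k\beta}\ln d}{1-p_{0}}\Bigr)=1+o(1).$$
Since $\sum_{S}B_{S}=1$, these terms contribute at most $1+o(1)$.

\medskip
(ii) $u<s<v$. By \eqref{eq:term}, $\mu\ge1$ and
$\binom nS\le(e/s)^{S}$,
$$B_{S}R_{S}\le\varphi(s)^{S},\qquad\text{where }\
\varphi(s)=\frac es\,d^{\,s^{b}-1}.$$
The function $\ln\varphi(e^{x})=1-x+(e^{bx}-1)\ln d$ is convex in $x$,
so the maximum of $\varphi$ on $[u,v]$ is attained at an endpoint. Now
$$\varphi(u)=e\,n^{\beta-\alpha+\alpha u^{b}}\to0,\qquad
\varphi(v)=\frac1{ev}\to\frac1e.$$
Thus $\varphi\le1/2$ on $[u,v]$ for large $n$, and these terms
contribute at most $\sum_{S>n^{1-\beta}}2^{-S}=o(1)$.

\medskip
(iii) $s\ge v$. Since $s^{-b}-1\ge b\ln(1/s)\ge b(1-s)$, we have
$$S(1-s^{b})=ns^{a}(s^{-b}-1)\ge bs^{a}(n-S).$$
Bernoulli's inequality gives $s^{a}\ge v^{a}\ge1-2a/(b\ln d)$. Hence
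$d^{-bs^{a}}\le e^{2a}d^{-b}$, and also $s^{a}\ge1/2$ for large $n$. By
\eqref{eq:term} and $nd^{-b}=n^{c}$, these terms contribute at most
\[
\frac1{\sqrt\mu}\sum_{S=0}^{n}\binom nS\bigl(e^{2a}d^{-b}\bigr)^{n-S}
=\frac{(1+e^{2a}d^{-b})^{n}}{\sqrt\mu}
\le\frac{\exp(e^{2a}n^{c})}{\sqrt\mu}.\qedhere
\]
\end{proof}

Now let $\varepsilon=\max\{c,0\}<1$ and $A=2e^{2a}+2\ln(2/\delta)$. If
$\ln\mu\ge An^{\varepsilon}$, the last term in Lemma \ref{lem:second}
is at most $\delta/2$. The Cauchy--Schwarz and Markov inequalities give
$\mu^{2}/E(N^{2})\le\Pr(\Sat)\le\mu$. Therefore, for all $n$ large
enough in terms of $k$, $\alpha$, $p_{0}$ and $\delta$,
\begin{equation}\label{eq:crit}
\begin{aligned}
\Pr(\Sat)&>1-\delta&&\text{if }\ p\le p_{0}\ \text{ and }\
\ln\mu\ge An^{\varepsilon},\\
\Pr(\Sat)&<\delta&&\text{if }\ \ln\mu<\ln\delta.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:r}]
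Take $p_{0}=p$. Then $\alpha a=r_{cr}kp$, so $c=\alpha+1-r_{cr}kp$.
With $L=-\ln(1-p)$ we have
$$\ln\mu=L\,(r_{cr}-r)\,n\ln n.$$
The theorem follows from \eqref{eq:crit} with $C_{-}=A/L$ and
$C_{+}=\ln(1/\delta)/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:p}]
Take $p_{0}=p_{cr}$. Then $\alpha a=rkp_{cr}$, so
$c=\alpha+1-rkp_{cr}$. We have
$$\ln\mu=\bigl[\ln(1-p)-\ln(1-p_{cr})\bigr]\,rn\ln n.$$
The derivative of $\ln(1-p)$ is at most $-1$. So the bracket is at
least $p_{cr}-p$ when $p<p_{cr}$, and at most $p_{cr}-p$ when
$p>p_{cr}$. The theorem follows from \eqref{eq:crit} with $C_{-}=A/r$
and $C_{+}=\ln(1/\delta)/r$.
\end{proof}

Both theorems are now proved. The two remarks below are supplements.

\begin{remark}\label{rem:round}
The two lemmas and \eqref{eq:crit} hold, with the same proofs, for
$d=\lceil n^{\alpha}\rceil$ and integers $m$ and $q$, where
$p=q/d^{k}$. The integrality convention of Section 2 serves only to
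express $\ln\mu$ through $r_{cr}$ and $p_{cr}$.
\end{remark}

\begin{remark}\label{rem:small}
Both theorems extend to $\alpha>1/(2k-1)$, the range in which
\cite{LXZ} locates the thresholds. Steps (ii) and (iii) need only
$0<\beta<\min\{\alpha,1\}$, so we choose such a $\beta$ larger than
$1/(2k-1)$ and redo step (i). As in \cite{LXZ}, we keep the exact
probability that two distinct tuples are legal. This gives
$$R_{S}=\Bigl(1+\frac{p}{1-p}\cdot
\frac{\rho-d^{-k}}{1-d^{-k}}\Bigr)^{m}.$$
For $s\le u$ we have $\rho-d^{-k}\le ku^{k-1}\max\{s-1/d,0\}$. Together
with $mp\le n\ln d$ and $1-d^{-k}\ge1/2$, this yields
$$R_{S}\le\max\{1,Z\},\qquad Z=e^{\lambda(S-n/d)},\qquad
\lambda=\frac{2ku^{k-1}\ln d}{1-p_{0}}.$$
Here $\lambda\to0$, and $\lambda^{2}n/d\to0$ because
$\alpha+2(k-1)\beta>1$. Give $S$ the binomial distribution $(B_{S})$.
Then $E(Z)\ge1$ by Jensen's inequality, and
$$E(Z^{2})=e^{-2\lambda n/d}\Bigl(1+\frac{e^{2\lambda}-1}{d}\Bigr)^{n}
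\le\exp\Bigl(\frac nd\bigl(e^{2\lambda}-1-2\lambda\bigr)\Bigr)
=1+o(1).$$
So the terms with $s\le u$ contribute at most
$1+E|Z-1|\le1+\sqrt{E(Z^{2})-1}=1+o(1)$, as required.
\end{remark}

\section{Conclusions}

We have derived the window bounds of \cite{ZXZ} for both control
parameters from one estimate of the second moment. The estimate is
short because the two sides of \eqref{eq:key} have the same value and
the same derivative at $s=1$. A single bound is therefore valid for all
overlaps and is also accurate enough near full overlap to produce the
exponent $\varepsilon$. The argument requires $kp>-\ln(1-p)$ at the
threshold and $\alpha>1/k$, or $\alpha>1/(2k-1)$ with Remark
\ref{rem:small}. It does not determine where in the stated interval the
transition lies when $\varepsilon>0$.

\end{document}
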